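\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algorithmic}

\title{Between External and Internal Regret via Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\algoname}{{\sf Long Memory}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{abstract}
We determine the dimension-free minimax regret of online convex optimization against all departure functions with Lipschitz constant $\lambda<1$. It is
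$$\Theta\big(T^{\,1/2+\arcsin(\lambda)/\pi}\big).$$
Thus every exponent in $[1/2,1)$ occurs on the way from external to internal regret, and polynomial rates end exactly at $\lambda=1$. The optimal algorithm is deterministic, and uses one gradient and one projection per round. Against an opponent who sees the current action, the rate cannot be improved even in dimension $O(\log^3T)$. The same exponent is optimal for external regret with non-convex losses that are invex with respect to an unknown contraction. The upper bound extends to partial monitoring with random signals under a local observability condition.
\end{abstract}

\section{Introduction}

Suppose that we repeatedly choose a point $x_t$ in a convex set $\X\subset\reals^d$, pay a convex loss $f_t(x_t)$ selected by an opponent, and learn only the gradient of $f_t$ at that point. After $T$ rounds, a critic proposes a \emph{departure function} $\phi:\X\to\X$ and asks how much we would have saved by playing $\phi(x_t)$ in place of $x_t$. If $\phi$ must be constant, the saving is external regret. If $\phi$ is arbitrary, it is internal regret in its strong (swap) form. The Lipschitz constant $\lambda$ of $\phi$ measures how finely the critic may react to our action, and it interpolates between the two notions. We ask how the optimal rate depends on $\lambda$.

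In finite games, the two ends of this scale have the same $\sqrt T$ rate \cite{FosVoh97,BluMan07}. Foster and Rakhlin \cite{FosRak11} showed that this remains true under partial monitoring, given the local observability condition of Bart\'ok, P\'al, and Szepesv\'ari \cite{BarPalSze11}. Their bound grows with the number of actions, and for a continuum of actions the two ends separate. External regret is $O(\sqrt T)$ in every dimension \cite{Zin03}. Sublinear regret against all continuous departure functions is possible \cite{StoLug07}, but the known swap regret exponents tend to $1$ as $d$ grows \cite{FisKle25}. Dimension-free methods for swap regret need exponentially many rounds in the inverse accuracy \cite{DagDas24,PenRub24}.

Much recent work looks for tractable classes in between. For affine and low-degree polynomial maps, regret $\mathrm{poly}(d)\sqrt T$ is achievable \cite{DasFar25,ZhaAna25}, and the dependence on $d$ is unavoidable \cite{AnaFar26}. The general reduction of Gordon, Greenwald, and Marks \cite{GorGreMar08} requires an online learner for the class of departure functions itself. Lipschitz maps have no dimension-free learner, since their values at $T$ orthonormal points can be chosen independently on a scale of order $\lambda$. Gradient descent does have dimension-free guarantees against gradient fields and proximal maps \cite{Ahu24,CaiDas25}, but a small rotation already gives it linear regret (Section~\ref{sec:local}). To our knowledge, no dimension-free polynomial rate against $\lambda$-Lipschitz maps was known for any $\lambda>0$.

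We give an algorithm, \algoname, with regret $O(T^{1/2+\arcsin(\lambda)/\pi})$ for every $\lambda<1$, and we prove a matching lower bound. For example, the minimax rate against all $\frac12$-Lipschitz maps is $T^{2/3}$. At $\lambda=1$ it is $T/\log^2T$, up to a factor $(\log\log T)^2$. It follows that uncoupled players in a convex game reach an equilibrium against all $\lambda$-contractions in polynomially many rounds. By contrast, finding a correlated equilibrium with polynomial support and inverse polynomial error in such games is PPAD-hard \cite{AnaDas26}. We also obtain a sharp result on \emph{external} regret. If losses are convex only after an unknown change of coordinates, then an arbitrarily small distortion already rules out $\sqrt T$ regret from gradient feedback.

Our approach follows the outline of \cite{FosRak11}: we reduce regret to a local version, and we control the local version by a flow condition. The difference is that our flow runs over \emph{rounds} rather than actions. The player averages its past iterates with heavy-tailed weights, and its regret is governed by the Dirichlet form of the corresponding random walk on time. A contraction reduces the energy of the trajectory, while the asymmetry of the walk works against the player. These two effects balance at the exponent above.

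The tools are classical. We use the contraction property and sector condition of non-symmetric Dirichlet forms \cite{MaRoc92}, in the spirit of multiplier arguments in control \cite{ZamFal68}. Both the weights and the hard instances come from fractional differencing \cite{GraJoy80,Hos81}. Heavy-tailed weights were recently used for high-dimensional calibration by Fishelson and Mohri \cite{FisMoh26}.

\section{Notation and definitions}

Let $\X\subset\reals^d$ be a nonempty compact convex set of diameter at most $D$. On round $t$, the player chooses $x_t\in\X$. The opponent, who may see $x_t$, then chooses a loss $f_t$. The player receives a subgradient $g_t$ of $f_t$ at $x_t$, with $\|g_t\|\le G$. Losses are convex except in Section~\ref{sec:nonconvex}.

\begin{definition}
Let $\Phi_\lambda$ be the set of maps $\phi:\X\to\X$ with $\|\phi(x)-\phi(y)\|\le\lambda\|x-y\|$ for all $x,y$. The \emph{$\lambda$-regret} is
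$$\Reg_\lambda=\sup_{\phi\in\Phi_\lambda}\ \sum_{t=1}^T\big(f_t(x_t)-f_t(\phi(x_t))\big).$$
\end{definition}

Unless stated otherwise, $0\le\lambda<1$. We set
$$\theta=\arcsin\lambda,\qquad \delta=\theta/\pi\in[0,1/2),\qquad \alpha=1-2\delta\in(0,1].$$
Then $\cos(\pi\alpha/2)=\lambda$, and the exponent of interest is $1/2+\delta=1-\alpha/2$.

\paragraph{Notation} Norms are Euclidean norms or operator norms. The projection onto $\X$ is $\Pi$. The normal cone at $x\in\X$ is $N(x)=\{n:\ip{n}{y-x}\le0\text{ for all }y\in\X\}$, so that $v-\Pi(v)\in N(\Pi(v))$ for every $v$. We write $\mu$ for the uniform probability measure on the unit circle in $\mathbb C$. Complex powers use the principal branch, and logarithms are natural.

\section{Regret in the Neighborhood}
\label{sec:local}

With a continuum of actions, a move to a neighboring action is a small step in a feasible direction. Local regret is the first-order gain from such steps, as in \cite{Ahu24,CaiDas24}.

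\begin{definition}
A $\lambda$-Lipschitz map $\phi:\X\to\reals^d$ is a \emph{local departure function} if $\ip{n}{\phi(x)-x}\le0$ for all $x\in\X$ and $n\in N(x)$. With $\Phi^{\rm loc}_\lambda$ denoting the set of these maps, the \emph{local $\lambda$-regret} is
$$\Loc_\lambda=\sup_{\phi\in\Phi_\lambda^{\rm loc}}\ \sum_{t=1}^T\ip{g_t}{x_t-\phi(x_t)}.$$
\end{definition}

\begin{lemma}
\label{lem:local}
For convex losses, $\Reg_\lambda\le\Loc_\lambda$. Moreover, every $\phi\in\Phi^{\rm loc}_\lambda$ has a fixed point $u\in\X$, and $\|x-\phi(x)\|\le2D$ on $\X$.
\end{lemma}
\begin{proof}
The first claim holds because $\Phi_\lambda\subset\Phi_\lambda^{\rm loc}$ and $f_t(x_t)-f_t(y)\le\ip{g_t}{x_t-y}$. For the second, let $u$ be the fixed point of the contraction $\Pi\circ\phi$. Then $n=\phi(u)-u$ belongs to $N(u)$, so $\|n\|^2=\ip{n}{\phi(u)-u}\le0$. Hence $\phi(u)=u$, and $\|x-\phi(x)\|\le(1+\lambda)\|x-u\|\le 2D$.
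\end{proof}

To see why a new algorithm is needed, run gradient descent on the unit disc with step $\eta\le1/2$, starting on the circle of radius $1/2$. The opponent can use linear losses with unit gradients that keep the iterates on this circle, always turning the same way. Let $J$ be rotation by a right angle. Then $\ip{g_t}{x_t}=\eta/2$, while $\ip{g_t}{Jx_t}$ has constant sign and magnitude $\sqrt{1-\eta^2}/2$. One of the two maps $\pm\lambda J$ therefore gives regret at least $0.4\lambda T$.

\section{Method}

The algorithm of \cite{FosRak11} finds a distribution over actions under which inflow and outflow agree. Consider instead a Markov chain on $\Z$ that jumps from round $t$ to round $t-k$ with probability $w_k$. Under the counting measure, inflow and outflow agree at every round, so no fixed point has to be computed. Gradient descent corresponds to $w_1=1$. We take
\begin{equation}
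\label{eq:weights}
W_t=\prod_{j=1}^{t-1}\Big(1-\frac\alpha j\Big),\qquad w_t=W_t-W_{t+1}\qquad(t\ge1).
\end{equation}
The sequence $W_t$ decreases from $W_1=1$ to $0$. Hence $(w_k)$ is a probability distribution with tails $\sum_{k\ge t}w_k=W_t$, and the action $x_t$ in Algorithm~\ref{alg} belongs to $\X$.

\begin{algorithm}[h]
\caption{\algoname}
\label{alg}
\begin{algorithmic}[1]
\STATE Input: $\lambda\in[0,1)$, a step size $\eta>0$, and a point $y_0\in\X$
\STATE Set $\alpha=\frac2\pi\arccos\lambda$ and define the weights by \eqref{eq:weights}
\FOR{$t=1,\ldots,T$}
\STATE Play $x_t=\sum_{k=1}^{t-1}w_k\,y_{t-k}+W_t\,y_0$ and receive $g_t$
\STATE Store $y_t=\Pi(x_t-\eta g_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result}

The following two theorems determine the minimax rate.

\begin{theorem}
\label{thm:upper}
For arbitrary vectors $g_1,\ldots,g_T$, Algorithm~\ref{alg} satisfies
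\begin{equation}
\label{eq:pathwise}
\Loc_\lambda\le\frac{4D^2T^{1-\alpha}}{\eta}+2\eta\sum_{t=1}^T\|g_t\|^2 .
\end{equation}
In particular, for convex losses with $\|g_t\|\le G$ and $\eta=DG^{-1}T^{-\alpha/2}$,
$$\Reg_\lambda\le\Loc_\lambda\le 6DG\,T^{\,1/2+\arcsin(\lambda)/\pi}.$$
\end{theorem}

\begin{theorem}
\label{thm:lower}
Let $\X$ be the unit ball of $\reals^d$, and consider linear losses $f_t=\ip{g_t}{\cdot}$ with $\|g_t\|\le1$. Fix any player, possibly randomized.
\begin{itemize}
\item[(a)] If $d\ge2T$, there are a fixed loss sequence and a fixed affine $\phi\in\Phi_\lambda$ such that
$$\E\sum_{t=1}^T\ip{g_t}{x_t-\phi(x_t)}\ \ge\ \frac{1-\lambda}{2}\,T^{\,1/2+\arcsin(\lambda)/\pi}.$$
\item[(b)] If $T\ge8$ and $d\ge48\log^3T$, an opponent who sees $x_t$ can force
$$\E\,\Reg_\lambda\ \ge\ c_\lambda\,T^{\,1/2+\arcsin(\lambda)/\pi}-1,$$
where $c_\lambda>0$ depends only on $\lambda$.
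\end{itemize}
\end{theorem}

By part (a), the dimension-free rate is not improved by randomizing against an oblivious opponent, or by restricting the critic to affine maps. By part (b), a factor polynomial in $d$ does not buy a better exponent in our protocol. We do not determine the exponent for fixed $d$, or for low dimension when the player's random draw is hidden from the opponent.

The next corollary treats the endpoint $\lambda=1$.

\begin{corollary}
For large $T$, Algorithm~\ref{alg} can be tuned so that $\Reg_1=O\big(DG\,T(\log\log T/\log T)^2\big)$. In the setting of Theorem~\ref{thm:lower}(a), every player can be forced to have $\E\,\Reg_1\ge T/(4\log^2T)$.
\end{corollary}
\begin{proof}
We have $1-\lambda=2\sin^2(\pi\alpha/4)\in[\alpha^2,2\alpha^2]$. A map $\phi\in\Phi_1$ is uniformly within $(1-\lambda)D$ of $\lambda\phi+(1-\lambda)y_0\in\Phi_\lambda$. By convexity and Theorem~\ref{thm:upper}, $\Reg_1\le DGT(6T^{-\alpha/2}+2\alpha^2)$. Take $\alpha=4\log\log T/\log T$. For the lower bound, use $\Phi_\lambda\subset\Phi_1$ and Theorem~\ref{thm:lower}(a) with $\alpha=1/\log T$.
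\end{proof}

Applying Theorem~\ref{thm:upper} to each player of a game gives the following.

\begin{corollary}
Consider a game with any number of players. Suppose that each has a compact convex action set of diameter at most $D$, and a loss that is convex in its own action with subgradients bounded by $G$. Let all players run Algorithm~\ref{alg} for $T\ge(6DG/\varepsilon)^{\pi/\arccos\lambda}$ rounds. Under the empirical distribution of play, no player gains more than $\varepsilon$ from any $\lambda$-Lipschitz departure function.
\end{corollary}

\subsection{The flow inequality}

The binomial series gives $\sum_{t\ge1}W_tz^{t-1}=(1-z)^{\alpha-1}$ for $|z|<1$. Multiplying by $1-z$,
\begin{equation}
\label{eq:symbol}
1-\sum_{k\ge1}w_kz^k=(1-z)^\alpha,
\end{equation}
which extends to $|z|=1$ by continuity. Dividing by $1-z$ instead, and comparing coefficients,
\begin{equation}
\label{eq:tails}
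\sum_{t=1}^TW_t=\prod_{j=1}^{T-1}\Big(1+\frac{1-\alpha}{j}\Big)\le2\exp\Big((1-\alpha)\sum_{j=2}^{T-1}\frac1j\Big)\le2T^{1-\alpha}.
\end{equation}
For finitely supported sequences $p,q:\Z\to\reals^d$, define
$$(Lp)_t=p_t-\sum_{k\ge1}w_kp_{t-k},\qquad B(p,q)=\sum_{t\in\Z}\ip{(Lp)_t}{q_t}.$$
The form $B$ is not symmetric. The next lemma shows that a contraction cannot exploit the asymmetry.

\begin{lemma}
\label{lem:flow}
If $\|q_s-q_t\|\le\lambda\|p_s-p_t\|$ for all $s,t\in\Z$, then $B(p,q)\le B(p,p)$.
\end{lemma}
\begin{proof}
Every round has total inflow and total outflow equal to $1$. Expanding the squares therefore gives
$$B(p,p)=\frac12\sum_{t\in\Z}\sum_{k\ge1}w_k\|p_t-p_{t-k}\|^2 .$$
The same identity holds for $q$, so $0\le B(q,q)\le\lambda^2B(p,p)$. If $\lambda=0$, then $q$ is constant, hence zero, and we are done. Assume $\lambda>0$.

Let $\hat p(z)=\sum_tp_tz^t$, and define $\hat q$ likewise. By \eqref{eq:symbol} and Parseval's identity, with the Hermitian inner product on $\mathbb C^d$,
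$$B(p,q)=\int(1-z)^\alpha\ip{\hat p}{\hat q}\,d\mu,\qquad B(p,p)=\int\mathrm{Re}\big[(1-z)^\alpha\big]\,\|\hat p\|^2\,d\mu .$$
The second formula uses that $B(p,p)$ is real. On the circle we have $|\arg(1-z)|\le\pi/2$, and so
$$\mathrm{Re}\big[(1-z)^\alpha\big]\ge\cos(\pi\alpha/2)\,|1-z|^\alpha=\lambda|1-z|^\alpha .$$
By the Cauchy--Schwarz inequality,
$$\lambda B(p,q)\le\int\mathrm{Re}\big[(1-z)^\alpha\big]\,\|\hat p\|\,\|\hat q\|\,d\mu\le\sqrt{B(p,p)B(q,q)}\le\lambda B(p,p).$$
Dividing by $\lambda$ finishes the proof.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Fix $\phi\in\Phi_\lambda^{\rm loc}$, let $u$ be its fixed point, and write $M(x)=x-\phi(x)$. The map $M$ is $2$-Lipschitz, and $\|x_t-y_t\|\le\eta\|g_t\|$. Therefore
\begin{equation}
\label{eq:stab}
\ip{g_t}{M(x_t)}\le\ip{g_t}{M(y_t)}+2\eta\|g_t\|^2 .
\end{equation}
The vector $x_t-\eta g_t-y_t$ belongs to $N(y_t)$, so its inner product with $M(y_t)$ is nonnegative. That is,
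\begin{equation}
\label{eq:proj}
\eta\ip{g_t}{M(y_t)}\le\ip{x_t-y_t}{M(y_t)} .
\end{equation}

Put $p_t=y_t-u$ and $q_t=\phi(y_t)-u$ for $1\le t\le T$, and $p_t=q_t=0$ for all other $t\in\Z$. Since $\phi(u)=u$, we have $q_t=\phi(u+p_t)-u$ for every $t\in\Z$. Thus Lemma~\ref{lem:flow} applies. For $1\le t\le T$,
$$M(y_t)=p_t-q_t,\qquad x_t-y_t=-(Lp)_t+W_t(y_0-u).$$
Summing \eqref{eq:proj} gives
$$\eta\sum_{t=1}^T\ip{g_t}{M(y_t)}\le B(p,q)-B(p,p)+\sum_{t=1}^TW_t\ip{y_0-u}{M(y_t)}\le4D^2T^{1-\alpha},$$
where the last step uses Lemma~\ref{lem:flow}, Lemma~\ref{lem:local}, and \eqref{eq:tails}. Together with \eqref{eq:stab}, this proves \eqref{eq:pathwise}. The second claim follows by substituting $\eta$ and applying Lemma~\ref{lem:local}.
\end{proof}

\section{Lower Bounds}

Both lower bounds use a rotation by angles at most $\theta$ that carries certain vectors supported on the past to vectors supported on the future.

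Let $(e_j)$ be the standard basis of the real space $\ell^2(\Z)$. Identifying $e_j$ with $z^j$ embeds this space isometrically in $L^2(\mu)$. For a power series $F(z)=\sum_{k\ge0}F_kz^k$ with real square-summable coefficients, write $\|F\|^2=\sum_kF_k^2$ and
$$F_t^-=\sum_{k\ge0}F_ke_{t-k}=z^tF(\bar z),\qquad F_t^+=\sum_{k\ge0}F_ke_{t+k}=z^tF(z).$$
The first vector is supported on indices at most $t$, and the second on indices at least $t$. Define
$$a(z)=(1-z)^{-\delta},\qquad b(z)=(1-z)^\delta,\qquad \xi(z)=-2\delta\arg(1-z)\in[-\theta,\theta].$$
Let $U$ be multiplication by $e^{i\xi}$. Since $\xi(\bar z)=-\xi(z)$, it is an orthogonal operator on $\ell^2(\Z)$.

\begin{lemma}
\label{lem:rotation}
The series $a$ and $b$ have square-summable coefficients, and the following hold.
\begin{itemize}
\item[(i)] $\|I-\cos\theta\,U^\tr\|\le\lambda$.
\item[(ii)] $Ua_t^-=a_t^+$ and $U^\tr b_t^-=b_t^+$.
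\item[(iii)] $\big\|\sum_{t=1}^Ta_t^\pm\big\|\ge\frac12\|a\|\,T^{1/2+\delta}$.
\item[(iv)] $\big\|\sum_{t\in K}b_t^\pm\big\|^2\le2\pi T^\alpha/\alpha$ for every interval $K\subset\{1,\ldots,T\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $b$ is bounded, and $\|a\|$ is bounded in the proof of (iii).

For (i), note that $\ip{v}{U^\tr v}=\int\cos\xi\,|v|^2d\mu\ge\cos\theta\,\|v\|^2$. Hence $\|v-\cos\theta\,U^\tr v\|^2\le(1-\cos^2\theta)\|v\|^2$. Part (ii) holds because $a(z)/a(\bar z)=e^{i\xi}$ and $b(z)/b(\bar z)=e^{-i\xi}$.

For (iii), let $A_k=a_0+\cdots+a_{k-1}$. By the binomial series, the coefficients $a_k$ are nonincreasing, $a_0=1$, and for $k\ge1$,
$$A_k=\prod_{j=1}^{k-1}(1+\delta/j),\qquad a_k=\delta A_k/k .$$
From $(1+1/j)^\delta\le1+\delta/j\le e^{\delta/j}$ we get $k^\delta\le A_k\le(ek)^\delta$. Consequently,
$$\|a\|^2\le1+e\delta^2\sum_{k\ge1}k^{-1-\alpha}\le1+e\delta^2(1+1/\alpha)\le4\Big(\frac12+\frac{\delta^2}\alpha\Big).$$
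Coordinate $j$ of $\sum_{t=1}^Ta_t^-$ equals $A_{T-j+1}$ for $1\le j\le T$, and it is at least $Ta_{T-j}$ for $j\le0$. Thus
$$\Big\|\sum_{t=1}^Ta_t^-\Big\|^2\ge\sum_{k=1}^Tk^{2\delta}+T^2\delta^2\sum_{k\ge T}k^{-1-\alpha}\ge T^{1+2\delta}\Big(\frac12+\frac{\delta^2}\alpha\Big).$$
This proves (iii) for $a_t^-$, and (ii) transfers it to $a_t^+$.

For (iv), let $z=e^{i\omega}$ with $0<\omega\le\pi$. Then $|1-z|\le\omega$ and $|\sum_{t\in K}z^t|\le\min(T,\pi/\omega)$. Splitting the integral at $\pi/T$, the squared norm is at most
$$\frac1\pi\int_0^\pi\omega^{2\delta}\min(T,\pi/\omega)^2\,d\omega\le\pi^{2\delta}T^\alpha\Big(\frac1{1+2\delta}+\frac1\alpha\Big)\le\frac{2\pi T^\alpha}\alpha,$$
as claimed.
\end{proof}

As usual, a random rotation hides the future from the player.

\begin{lemma}
\label{lem:hide}
Let $v_1,\ldots,v_T,h_1,\ldots,h_T$ be vectors in a $d$-dimensional Euclidean space $V$, with $h_t\perp v_s$ whenever $s<t$. Let $Q:V\to\reals^d$ be a uniformly random linear isometry. If $x_t\in\X$ is determined by $Qv_1,\ldots,Qv_{t-1}$ and independent randomness, then $\E\ip{Qh_t}{x_t}=0$.
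\end{lemma}
\begin{proof}
Assume $h_t\neq0$, and compose $Q$ with the reflection in $h_t^\perp$. This preserves the law of $Q$, leaves $Qv_1,\ldots,Qv_{t-1}$ unchanged, and reverses $Qh_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(a)}]
Let $v_t=a_t^-/\|a\|$ and $h_t=a_t^+/\|a\|$. These are unit vectors, and $h_t\perp v_s$ for $s<t$ because their supports are disjoint. Let $V\subset\ell^2(\Z)$ be a $d$-dimensional subspace containing all of them, and let $P$ be the orthogonal projection onto $V$. Let $n$ be the unit vector in the direction of $\sum_tv_t$. For $x\in V$, put
$$\phi(x)=P(I-\cos\theta\,U^\tr)x-(1-\lambda)n .$$
By Lemma~\ref{lem:rotation}(i), this map is $\lambda$-Lipschitz and sends the unit ball of $V$ into itself. By Lemma~\ref{lem:rotation}(ii),
$$\ip{v_t}{x-\phi(x)}=\cos\theta\,\ip{h_t}{x}+(1-\lambda)\ip{v_t}{n}.$$
Identify $V$ with $\reals^d$ through a random isometry $Q$, and play the gradients $v_t$. By Lemma~\ref{lem:hide}, the expected regret against $\phi$ is $(1-\lambda)\|\sum_tv_t\|$. Apply Lemma~\ref{lem:rotation}(iii), and fix a value of $Q$ that achieves at least the average.
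\end{proof}

For part (b), we project a curve and its image under a contraction into low dimension, following Johnson and Lindenstrauss \cite{JohLin84}. We then use Kirszbraun's theorem \cite{Kir34}: a $\lambda$-Lipschitz map from a subset of $\reals^d$ to $\reals^d$ extends to all of $\reals^d$ with the same constant.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}(b)}]
Let $\epsilon=1/\log T\le1/2$ and $\lambda'=\lambda(1-\epsilon)/(1+\epsilon)$. In this proof, $\theta'$, $\alpha'$, $b$, and $U$ are the objects associated with $\lambda'$. Define
$$\rho=\frac{\sqrt{\alpha'}}{11\,T^{\alpha'/2}},\qquad r_t=\rho\sum_{s=1}^tb_s^-,\qquad m_t=\rho\cos\theta'\sum_{s=t+1}^Tb_s^+ .$$
Lemma~\ref{lem:rotation}(iv) gives $\|r_t\|,\|m_t\|\le1/4$. By parts (ii) and (i) of that lemma,
\begin{equation}
\label{eq:curve}
\|(r_t+m_t)-(r_s+m_s)\|=\|(I-\cos\theta'\,U^\tr)(r_t-r_s)\|\le\lambda'\|r_t-r_s\| .
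\end{equation}

Draw independent Gaussian vectors $\zeta_j\sim\mathcal N(0,I_d/d)$ for $j\in\Z$, and let $Rv=\sum_jv_j\zeta_j$. For each fixed $v\in\ell^2(\Z)$, the standard $\chi^2$ tail bound shows that
$$(1-\epsilon)\|v\|\le\|Rv\|\le(1+\epsilon)\|v\|$$
fails with probability at most $2e^{-d\epsilon^2/8}\le2T^{-6}$. Let $\mathcal A$ be the event that it holds for all the vectors $r_t$, all the vectors $r_t+m_t$, and all differences within each of these two families. There are at most $2T^2$ such vectors, so $\mathbb P(\mathcal A^c)\le4T^{-4}$.

On $\mathcal A$, the points $Rr_t$ and $R(r_t+m_t)$ lie in $\X$, and \eqref{eq:curve} shows that the map $Rr_t\mapsto R(r_t+m_t)$ is $\lambda$-Lipschitz. Extending it and composing with $\Pi$ gives $\phi\in\Phi_\lambda$ with $\phi(Rr_t)=Rr_t+Rm_t$.

The opponent takes $g_t$ to be the unit vector in the direction of $x_t-Rr_t$, or zero if these points coincide. On $\mathcal A$,
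\begin{align*}
\ip{g_t}{x_t-\phi(x_t)}&=\ip{g_t}{x_t-Rr_t}-\ip{g_t}{\phi(x_t)-\phi(Rr_t)}-\ip{g_t}{Rm_t}\\
&\ge(1-\lambda)\|x_t-Rr_t\|-\ip{g_t}{Rm_t}\ =:\ Z_t .
\end{align*}
The variable $Z_t$ is defined on the whole probability space, and we now bound its mean. Apart from the player's randomness, $x_t$ depends only on $(\zeta_j)_{j<t}$, and $g_t$ only on $(\zeta_j)_{j\le t}$. The vector $Rm_t$ is a centered function of $(\zeta_j)_{j>t}$. Hence $\E\ip{g_t}{Rm_t}=0$. Also, $Rr_t$ equals $\rho\zeta_t$ plus a function of $(\zeta_j)_{j<t}$. By the symmetry of $\zeta_t$ and the triangle inequality,
$$\E\|x_t-Rr_t\|\ge\rho\,\E\|\zeta_t\|\ge\rho/2 .$$
Thus $\E Z_t\ge(1-\lambda)\rho/2$.

Each $Z_t$ has $L^2$ norm at most $1+\|r_t\|+\|m_t\|\le2$, and $\Reg_\lambda\ge-2T$ always. The Cauchy--Schwarz inequality now gives
$$\E\,\Reg_\lambda\ge\sum_{t=1}^T\E Z_t-2T\sqrt{\mathbb P(\mathcal A^c)}-2T\,\mathbb P(\mathcal A^c)\ge\frac{(1-\lambda)\rho T}{2}-1 .$$
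Finally, $\lambda-\lambda'\le2\epsilon$ implies $0\le\alpha'-\alpha\le2\epsilon/\cos\theta$. Therefore $\rho\ge\frac1{11}\sqrt\alpha\,e^{-1/\cos\theta}\,T^{-\alpha/2}$, which proves the claim.
\end{proof}

In this proof, $g_t$ is a subgradient of the convex loss $\|x-Rr_t\|$, which does not depend on the player. For \emph{local} regret, part (b) therefore holds even against an oblivious opponent.

\section{Non-Convex Losses}
\label{sec:nonconvex}

Inequality \eqref{eq:pathwise} does not use convexity. It gives a global guarantee whenever the gap to a comparator can be detected by a local departure. This is a quantitative form of Hanson's invexity \cite{Han81}.

\begin{definition}
Let $\gamma>0$. Continuous losses $f_1,\ldots,f_T$, differentiable away from $u\in\X$, are \emph{$(\lambda,\gamma)$-invex about $u$} if some $\phi\in\Phi_\lambda^{\rm loc}$ with $\phi(u)=u$ satisfies
$$\gamma\big(f_t(x)-f_t(u)\big)\le\ip{\nabla f_t(x)}{x-\phi(x)}\qquad\text{for all $t$ and all }x\in\X\setminus\{u\}.$$
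\end{definition}

The player knows neither $u$ nor $\phi$. It observes only $f_t(x_t)$ and $g_t=\nabla f_t(x_t)$. If $x_t=u$, then $g_t$ may be any vector of norm at most $G$.

The main example is convexity in unknown coordinates. Suppose that $f_t=\ell_t\circ c$, where $\ell_t$ is convex and differentiable, $c$ is a $C^2$ diffeomorphism on a neighborhood of $\X$, and $c(\X)$ is convex. For any $u\in\X$, put
$$M(x)=Dc(x)^{-1}\big(c(x)-c(u)\big),\qquad \phi(x)=x-M(x).$$
Convexity of $\ell_t$ gives the required inequality with $\gamma=1$. The vector $-M(x)$ is the initial velocity of the curve $s\mapsto c^{-1}((1-s)c(x)+sc(u))$ in $\X$, so the normal cone condition holds. Differentiating $Dc\,M=c-c(u)$ gives $D\phi=Dc^{-1}D^2c[M,\cdot]$. We may therefore take
$$\lambda=\mathrm{diam}\,c(\X)\cdot\sup_{x\in\X}\|Dc(x)^{-1}\|^2\,\|D^2c(x)\|,$$
provided this number is less than $1$. Such losses were studied in the stochastic case in \cite{FatHeHu24}. The adversarial analysis of Ghai, Lu, and Hazan \cite{GhaLuHaz22} requires $c$ to be compatible with a mirror map. We replace that requirement by a bound on the curvature of $c$.

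\begin{theorem}
\label{thm:invex}
\begin{itemize}
\item[(a)] If the losses are $(\lambda,\gamma)$-invex about $u$ and $\|g_t\|\le G$, then Algorithm~\ref{alg}, tuned as in Theorem~\ref{thm:upper}, satisfies
$$\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\le6\gamma^{-1}DG\,T^{\,1/2+\arcsin(\lambda)/\pi}.$$
\item[(b)] Let $\X$ be the unit ball, $d\ge2T$, $\gamma=1-\lambda^2$, and $\kappa=1+\tan\theta$. For every player, there are a point $u\in\X$ and a bijection $c$ of $\reals^d$, with $c$ and $c^{-1}$ both $\kappa$-Lipschitz, such that an opponent who sees $x_t$ can force
$$\E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big)\ge\frac{1-\lambda}2\,T^{\,1/2+\arcsin(\lambda)/\pi}.$$
The losses used are affine functions of $c(x)$, are $\kappa^2$-Lipschitz, and are $(\lambda,\gamma)$-invex about $u$.
\end{itemize}
\end{theorem}

In particular, for every $\epsilon>0$, linear losses in unknown $(1+\epsilon)$-bi-Lipschitz coordinates can force external regret of order $T^{1/2+\arctan(\epsilon)/\pi}$.

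\begin{proof}
Part (a) follows by summing the defining inequality and applying \eqref{eq:pathwise}.

For (b), we first modify the vectors of Lemma~\ref{lem:rotation}. The function $\cos\xi$ takes values in $[\cos\theta,1]$ and is invariant under $z\mapsto\bar z$. Consider the outer function
$$\psi(z)=\exp\Big(\frac12\int\frac{w+z}{w-z}\log\cos\xi(w)\,d\mu(w)\Big).$$
Both $\psi$ and $1/\psi$ are bounded and analytic in the disc, with real coefficients, and $|\psi|^2=\cos\xi$ almost everywhere on the circle \cite[Chapter 17]{Rud87}. Put
$$v_t=(a\psi)_t^-/\|a\|,\qquad h_t=(a/\psi)_t^+/\|a\| .$$
Then $h_t\perp v_s$ for $s<t$. Since $|\psi|\le1$, we have $\|v_t\|\le1$, and Lemma~\ref{lem:rotation}(iii) gives $\|\sum_th_t\|\ge\frac12T^{1/2+\delta}$. As functions on the circle,
$$h_t=\frac{e^{i\xi}}{\cos\xi}\,v_t=(1+i\tan\xi)\,v_t .$$
Let $V$ be a $d$-dimensional subspace containing all $v_t$ and $h_t$. Let $S:V\to V$ be multiplication by $-i\tan\xi$ followed by orthogonal projection onto $V$. Then
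$$S^\tr=-S,\qquad\|S\|\le\tan\theta,\qquad h_t=(I+S)^\tr v_t .$$

Let $u$ be the vector of length $1-\lambda$ in the direction of $-\sum_th_t$, and let $\phi(x)=x-\gamma(I+S)(x-u)$. By skew-symmetry,
$$\|I-\gamma(I+S)\|^2\le\lambda^4+\gamma^2\tan^2\theta=\lambda^2,\qquad\|\gamma(I+S)\|\le\cos\theta\le1 .$$
Thus $\phi$ is $\lambda$-Lipschitz, fixes $u$, and maps the unit ball of $V$ into itself.

The change of coordinates is a logarithmic spiral (cf.\ \cite{Joh61}):
$$c(x)=\exp\big(-S\log\|x-u\|\big)(x-u),\qquad c(u)=0 .$$
Its inverse is $y\mapsto u+\exp(S\log\|y\|)y$. For $x\ne u$, with $n=(x-u)/\|x-u\|$,
$$Dc(x)=\exp\big(-S\log\|x-u\|\big)\,(I-Snn^\tr).$$
The first factor is orthogonal. Since $n^\tr Sn=0$, the second has inverse $I+Snn^\tr$. Hence $\|Dc(x)\|$ and $\|Dc(x)^{-1}\|$ are at most $\kappa$, and both $c$ and $c^{-1}$ are $\kappa$-Lipschitz. The same formula gives
\begin{equation}
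\label{eq:spiral}
Dc(x)(I+S)(x-u)=c(x).
\end{equation}

Identify $V$ with $\reals^d$ through a random isometry. After seeing $x_t\neq u$, the opponent chooses
$$f_t(x)=\ip{v_t}{Dc(x_t)^{-1}(c(x)-c(x_t))}.$$
If $x_t=u$, it chooses $f_t=0$ and reports $v_t$. Each $f_t$ is $\kappa^2$-Lipschitz. By \eqref{eq:spiral},
$$f_t(x)-f_t(u)=\ip{\nabla f_t(x)}{(I+S)(x-u)}\qquad(x\ne u),$$
so the losses are $(\lambda,\gamma)$-invex about $u$. In both cases, the player observes the value $0$ and the vector $v_t$, and
$$f_t(x_t)-f_t(u)=\ip{h_t}{x_t-u}.$$
By Lemma~\ref{lem:hide}, the expected regret is $(1-\lambda)\|\sum_th_t\|\ge\frac{1-\lambda}2T^{1/2+\delta}$. It remains to fix an isometry that achieves at least the average.
\end{proof}

\section{Random Signals}

We close by returning to partial monitoring. Suppose that the opponent chooses an outcome $j_t$ from an arbitrary set, and that the loss $\ell(x,j)$ is convex and differentiable in $x$. The player observes only a signal $\sigma_t$ drawn from a known distribution $H(x_t,j_t)$.

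In a finite game, local observability allows the loss difference between two neighbors to be estimated from their signals. We use the following infinitesimal version: there is a known function $v$ such that, for all $x$ and $j$,
$$\E_{\sigma\sim H(x,j)}\,v(x,\sigma)=\nabla_x\ell(x,j),\qquad\E_{\sigma\sim H(x,j)}\|v(x,\sigma)\|^2\le\bar v^2 .$$

Run Algorithm~\ref{alg} with $g_t=v(x_t,\sigma_t)$ and $\eta=D\bar v^{-1}T^{-\alpha/2}$. For a fixed $\phi\in\Phi_\lambda$, the vector $x_t-\phi(x_t)$ is determined before $\sigma_t$ is drawn. Convexity and unbiasedness give
$$\E\big[\ell(x_t,j_t)-\ell(\phi(x_t),j_t)\big]\le\E\ip{g_t}{x_t-\phi(x_t)} .$$
Since \eqref{eq:pathwise} holds for every realization of the signals, we conclude that
$$\sup_{\phi\in\Phi_\lambda}\E\sum_{t=1}^T\big(\ell(x_t,j_t)-\ell(\phi(x_t),j_t)\big)\le6D\bar v\,T^{\,1/2+\arcsin(\lambda)/\pi}.$$
Linear losses with full information satisfy the condition above. By Theorem~\ref{thm:lower}(a), the exponent is therefore optimal over this class of games.

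\end{document}
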